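# The Time Cost of Contingency Plans in Communicationless Collision Avoidance for Robot Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Contingency Model-based Control (CMC), robots avoid collisions without messages, because each can reconstruct the braking trajectories of the others. This paper asks how much time this costs. The *slowdown* is the worst ratio, over all swarm sizes and environments, between the fastest execution of a mission that CMC permits and a centralized plan with clearance $w$. The robots are double integrators with radius $\rho$, limits $\bar v,\bar a$ and sampling time $\Delta t$, and it is assumed that $\bar a\Delta t^2\le w\le\min\{\rho/2,\bar v^2/\bar a\}$. Let $\Lambda=\bar v/\sqrt{\bar aw}$ and $\Sigma=\bar v\Delta t/w$. For fixed $\rho,\bar v,\bar a$, the original braking rule has a slowdown of order $\Lambda$. Braking in proportion to speed, with a time constant matched to $w$, gives order $\sqrt\Lambda+\Sigma$. This order is optimal among straight contingency plans, and optimal up to a logarithmic factor among all plans with polynomially bounded sensitivity to the state. The matching is necessary: in the limit of fast sampling, no single monotone isotropic braking law achieves $o(\Lambda)$ at all clearances. Finally, let each robot display a signal of $b$ bits, where $b$ exceeds a constant multiple of the logarithm of the braking horizon. Among plans of sensitivity at most $2^b$, the optimal slowdown is then of order $1+\sqrt{\Lambda/b}+\Sigma$.

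## I. INTRODUCTION

A traffic rule achieves safety by forbidding motions, and some of the forbidden motions would have been harmless. Since a rule that orders everyone to stand still is perfectly safe, a safety proof says little about quality. One also needs to know how much longer a task takes when the rule is obeyed. This paper studies that question for the rules of Contingency Model-based Control (CMC), proposed by Schildbach [1].

### A. Centralized Approaches

A central planner provides the natural benchmark. Worst-case bounds on its completion time are known for the reconfiguration of sufficiently separated robots, or 'agents' [2]. Two ideas from centralized planning are used below. Slowing down a trajectory uniformly reduces its accelerations quadratically [3]. Moreover, agents that keep constant ratios of progress along straight paths remain collision-free under any common speed profile [4].

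### B. Decentralized Approaches

Distributed predictive controllers usually exchange planned trajectories [5]. Feasibility can be guaranteed if these trajectories end at a standstill and are separated by planes [6]. A stopping trajectory that is transmitted may be adapted to the task. In particular, it may follow the intended path, as in fail-safe planning for manipulators [7].

### C. Decentralized Approaches without Communication

Buffered Voronoi cells confine each agent to its side of the planes that bisect the current positions [8]. Acceleration-velocity obstacles assume a proportional velocity feedback, under which relative motion is easy to predict [9].

CMC applies bisecting planes, in each prediction step, to *contingency trajectories*. These are straight stops with constant deceleration, which anyone can compute from a measured state. This yields recursive feasibility for any number of agents [1]. Studt and Schildbach have since treated nonlinear agents and finite sensing ranges, by placing the contingency trajectories in disjoint safe sets [10], [11]. These works assess conservatism by simulation. No worst-case bound on the resulting loss of time appears to be known.

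### D. New Contribution

A contingency trajectory that is inferred from the state cannot depend on the task or on private obstacles. This paper determines the price of that restriction, and the contingency plan that minimizes it.

Two numbers govern the answer. The first, $\Lambda=\bar v/\sqrt{\bar aw}$, compares the top speed with the crawling speed at which a stop fits into the clearance $w$. The second, $\Sigma=\bar v\Delta t/w$, measures the coarseness of the sampling. Under Assumption 5 on the clearance, the slowdown is as follows.

| contingency plan | slowdown | result |
|---|---|---|
| original plan, for fixed $\rho,\bar v,\bar a$ | $\Theta(\Lambda)$ | Theorems 8, 16 |
| proportional plan matched to $w$ | $\le\max\{2\sqrt\Lambda,5\Sigma\}+2$ | Theorem 8 |
| any straight plan | $\Omega(\sqrt\Lambda+\Sigma)$ | Corollary 13 |
| any plan without signals, sensitivity $\le Q$ | $\Omega\big(\sqrt{\Lambda/\log(2Q\Lambda)}+\Sigma\big)$ | Corollary 13 |
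| best plan with $b\ge C\log(2\tilde N)$ signal bits, sensitivity $\le2^b$ | $\Theta\big(1+\sqrt{\Lambda/b}+\Sigma\big)$ | Corollary 13 |

Here $\tilde N$ is the number of steps of a stop from top speed. For $\Sigma\le1$, schemes with disjoint safe sets also have a slowdown of at least $\Lambda/8$ (Remark 11). With fast sampling, the proportional plan therefore reduces the worst-case order of the existing schemes to its square root. Theorem 17 shows that monotone isotropic braking laws cannot achieve this without being matched to $w$.

The gain comes from synchrony. Under constant deceleration, slow agents stop before fast ones, which distorts the formation to first order. Under proportional braking all agents share one time profile. The joint contingency trajectory is then tangent to the joint path, and the distortion is of second order.

## II. NOTATION

The Euclidean norm is $\|\cdot\|$, and $\Pi_R$ is the projection onto the ball of radius $R$ around the origin. Logarithms are to base 2. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. The index '$i|k$' refers to a prediction $i$ steps ahead, made in step $k$. The agent index $(m)$ is dropped where it plays no role.

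## III. THE SLOWDOWN PROBLEM

### A. Agents and Contingency Plans

The model is that of [1]. The agents $m=1,\dots,M$ are balls of radius $\rho$ in $\mathbb R^3$. They share a clock and measure all states exactly. Each has a position constraint set $\mathbb S^{(m)}$. Accelerations are constant between samples, so that
$$p_{k+1}=p_k+\tfrac{\Delta t}{2}(v_k+v_{k+1}),\qquad \|v_{k+1}-v_k\|\le\bar a\Delta t,\qquad\|v_k\|\le\bar v. \tag{1}$$
Let $\tilde N=\lceil\bar v/(\bar a\Delta t)\rceil$. To quantify the value of communication, an agent may also display a signal $\zeta_k$, comparable to a turn indicator.

**Definition 1 (Contingency plan).** A *$b$-bit plan* consists of at most $2^b$ signals, one of them called neutral, and a map $\kappa:(p,v,\zeta)\mapsto(v^+,\zeta^+)$ that respects the limits in (1). It keeps an agent at rest with the neutral signal in that condition. Iterating $\kappa$ from $(p_k,v_k,\zeta_k)$ gives the *contingency positions* $\tilde p_{i|k}$, $i\ge0$.

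(a) A plan is *silent* if $b=0$.

(b) It is *straight* if every contingency trajectory lies on a line.

(c) It is a (monotone isotropic) *braking law* if it is silent and $v^+=f(\|v\|)\,v/\|v\|$ for a nondecreasing function $f$ with $0\le f(u)\le u$.

(d) It has *sensitivity at most $Q\ge1$*, at clearance $w$, if the following holds. Whenever two states carry the same signal and satisfy
$$\|p-p'\|+\tilde N\Delta t\,\|v-v'\|\le w/Q,$$
their contingency positions differ by at most $w$ for all $i\le\tilde N$.

Thus $w/Q$ is a measurement accuracy that suffices to locate a contingency trajectory to within the clearance.

### B. Collision Avoidance Constraints

Let $d^{(j,m)}_{i|k}$ and $g^{(j,m)}_{i|k}$ be the length and the unit direction of $\tilde p^{(j)}_{i|k}-\tilde p^{(m)}_{i|k}$.

**Definition 2 (Run).** In a *run*, the agents start at rest with neutral signals, inside their constraint sets and without overlap. They then choose velocities subject to (1), and signals, such that for all $k\ge0$, $i\ge1$ and $j\ne m$,
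$$\tilde p^{(m)}_{i-1|k+1}\in\mathbb S^{(m)}, \tag{2a}$$
$$g^{(j,m)\mathrm T}_{i|k}\big(\tilde p^{(m)}_{i-1|k+1}-\tilde p^{(m)}_{i|k}\big)\le\tfrac12d^{(j,m)}_{i|k}-\rho. \tag{2b}$$

Condition (2b) is the tightened bisecting plane of CMC. The optimization problem in [1] lists these planes only up to the agent's own stopping step, whereas its safety proof uses them in all prediction steps. The latter reading is adopted here. The nominal trajectory of [1] adds no restriction, since it may be taken equal to the contingency trajectory. As in [1], constraints refer to the sampling instants.

The safety argument of [1] applies to every plan.

**Lemma 3 (Safety).** In a run, $\tilde p^{(m)}_{i|k}\in\mathbb S^{(m)}$ and $d^{(j,m)}_{i|k}\ge2\rho$ for all $i,k\ge0$. An agent can always satisfy (2) by following $\kappa$.

*Proof.* The first claim holds for $k=0$. Adding (2b) for the pairs $(j,m)$ and $(m,j)$ shows that the new positions are at least $2\rho$ apart in the direction $g^{(j,m)}_{i|k}$. With (2a), this is the induction step. An agent that follows $\kappa$ has $\tilde p_{i-1|k+1}=\tilde p_{i|k}$, which gives the second claim. ∎

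### C. Missions

**Definition 4 (Slowdown).** A *mission with clearance $w$* and duration $T\ge\Delta t$ consists of sets $\mathbb S^{(m)}$ and reference curves $r^{(m)}:\mathbb R\to\mathbb R^3$, for any number of agents, such that:

- $\|\dot r^{(m)}\|\le\bar v$, and $\dot r^{(m)}$ is $\bar a$-Lipschitz;
- $r^{(m)}$ is constant for $t\le0$ and for $t\ge T$;
- the ball of radius $w$ around $r^{(m)}(t)$ lies in $\mathbb S^{(m)}$;
- $\|r^{(m)}(t)-r^{(j)}(t)\|\ge2\rho+2w$ for $j\ne m$.

A run that starts at the points $r^{(m)}(0)$ *completes* the mission in step $K$ if all agents are then at rest at $r^{(m)}(T)$. It need not follow the references. The *slowdown* $\Gamma_\kappa(w)$ is the supremum of $K\Delta t/T$ over all missions, where $K$ is the earliest completion step of any run.

The slowdown measures what the rules permit. Its lower bounds hold for all cost functions and all solvers.

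**Assumption 5 (Clearance).** Throughout, $\bar a\Delta t^2\le w\le\min\{\rho/2,\ \bar v^2/\bar a\}$.

Define
$$\Lambda=\frac{\bar v}{\sqrt{\bar aw}},\qquad\Sigma=\frac{\bar v\Delta t}{w}.$$
The arguments in Sections IV and V use units in which $w=\bar a=1$. In these units,
$$\bar v=\Lambda\ge1,\qquad\Delta t\le1,\qquad\Sigma=\Lambda\Delta t,\qquad\rho\ge2,\qquad\Lambda\le\Lambda/\Delta t\le\tilde N.$$

## IV. CONTINGENCY PLANS AND UPPER BOUNDS

### A. Time-scaled Runs

Fix a mission and a factor $\lambda\ge1$. Put $h=\Delta t/\lambda$ and $r_k=r(kh)$, and let each agent move according to
$$p_k=\tfrac12(r_{k-1}+r_k),\qquad v_k=(r_k-r_{k-1})/\Delta t. \tag{3}$$
This satisfies (1), with $\|v_k\|\le\Lambda/\lambda$ and $\|v_{k+1}-v_k\|\le\Delta t/\lambda^2$. The motion starts at rest and ends at rest in step $\lceil T/h\rceil+1$, after a time of at most $\lambda T+2\Delta t\le(\lambda+2)T$.

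For $\lambda=1$, the point $p_k$ is within $\Delta t^2/8$ of $r((k-\frac12)\Delta t)$. A centralized sampled controller can thus complete the mission safely in time $T+2\Delta t$, so $T$ is a fair benchmark.

**Lemma 6 (Synchronized contingencies).** Suppose there are times $\sigma_{i|k}$, common to all agents, such that along (3)
$$\|\tilde p^{(m)}_{i|k}-r^{(m)}(\sigma_{i|k})\|\le\varepsilon,\qquad|\sigma_{i-1|k+1}-\sigma_{i|k}|\le h.$$
If $3\varepsilon+\Sigma/\lambda\le1$, then (3) is a run.

*Proof.* Condition (2a) holds because $\varepsilon\le1$. Since $d^{(j,m)}_{i|k}\ge2\rho+2-2\varepsilon$, the right side of (2b) is at least $1-\varepsilon$. The left side is at most $2\varepsilon+\Lambda h=2\varepsilon+\Sigma/\lambda$. ∎

### B. Proportional Braking

**Definition 7 (Proportional plan).** For an integer $n\ge1$, the braking law $\kappa_n$ sets $v^+=0$ if $\|v\|\le\bar a\Delta t$, and otherwise
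$$v^+=\Big(1-\frac1\nu\Big)v,\qquad\nu=\max\Big\{n,\ \Big\lceil\frac{\|v\|}{\bar a\Delta t}\Big\rceil\Big\}.$$

For $n=1$, the number $\nu$ drops by one per step and the deceleration is constant. Hence $\kappa_1$ is the original plan of [1]. For $n>1$, the deceleration is proportional to the speed in the range from $\bar a\Delta t$ to $n\bar a\Delta t$. Every $\kappa_n$ stops in a bounded number of steps, so (2) has finitely many distinct constraints per step.

**Theorem 8 (Silent plans).** (a) The original plan satisfies $\Gamma_{\kappa_1}(w)\le3\Lambda+2$.

(b) Let $\lambda=\max\{2\sqrt\Lambda,5\Sigma\}$ and $n=\lceil\bar v/(\lambda\bar a\Delta t)\rceil$. Then $\Gamma_{\kappa_n}(w)\le\lambda+2$.

*Proof.* (a) Use (3) with $\lambda=3\Lambda$, and let $u=\|v_k\|\le\frac13$. The contingency trajectory starts at $r_k-\frac{\Delta t}2v_k$. It moves in the direction of $v_k$ by at most $\frac12u^2+\frac12u\Delta t$. It therefore stays within $\frac12\max\{u\Delta t,u^2\}\le\frac16$ of $r_k$. Since $\Sigma/\lambda\le\frac13$, Lemma 6 applies with $\sigma_{i|k}=kh$.

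(b) If $n=1$, then $\|v_k\|\le\Delta t$, and the contingency trajectory stops at $r_k$ after one step. Lemma 6 applies with $\sigma_{i|k}=kh$ and $\varepsilon=\Sigma/(2\lambda)$.

Let $n\ge2$ and $\chi=\Lambda/(\lambda\Delta t)$, so that $1\le n-1<\chi\le n$. All speeds are at most $n\Delta t$, and hence $\nu=n$. Ignore the final stopping step for the moment. With $q=1-1/n$, the contingency velocities are $q^iv_k$, and the positions are
$$p_k+\gamma_i\Delta t\,v_k=r_k+(\gamma_i-\tfrac12)(r_k-r_{k-1}),\qquad\gamma_i=(n-\tfrac12)(1-q^i). \tag{4}$$
The coefficients $\gamma_i$ are the same for all agents. Put $\sigma_{i|k}=(k+\gamma_i-\frac12)h$. Because $\gamma_i-\gamma_{i-1}=\frac12(q^{i-1}+q^i)\in[0,1]$, these times satisfy the condition of Lemma 6.

The point (4) is the value at $\sigma_{i|k}$ of the affine function that agrees with $r$ at $(k-1)h$ and $kh$. By the error formula for linear interpolation, its distance from $r(\sigma_{i|k})$ is at most
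$$\tfrac12h^2\,|\gamma_i^2-\tfrac14|\le\tfrac12h^2n(n-1)\le(h\chi)^2=\Lambda^2/\lambda^4\le\tfrac1{16}.$$

The final stopping step occurs at a speed $u\le\Delta t$ and covers the distance $\frac12u\Delta t$. From the same point, (4) advances by a distance between $\frac12u\Delta t$ and $(n-\frac12)u\Delta t$. The additional error is at most $(n-1)\Delta t^2\le\Sigma/\lambda\le\frac15$. Lemma 6 applies, because $3(\frac1{16}+\frac15)+\frac15<1$. ∎

### C. Plans with Signals

A signal lets an agent announce a stop along its own reference. The number of signals needed is bounded by the classical counting argument for the metric entropy of smooth curves [12].

**Theorem 9 (Signals).** There is an absolute constant $C_1$ such that, for every integer $b\ge C_1\log(2\tilde N)$, some $b$-bit plan $\kappa$ of sensitivity at most 1 satisfies
$$\Gamma_\kappa(w)\le C\big(1+\sqrt{\Lambda/b}+\Sigma\big).$$

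*Proof.* Put $\lambda=\max\{2,\sqrt{C_1\Lambda/b},4\Sigma\}$ and $H=\Lambda/\lambda^2\le b/C_1$.

*The plan.* A signal is a finite sequence $(a_1,a_2,\dots)$ of inputs of norm at most 1. The plan sets $v^+=\Pi_\Lambda(v+\Delta t\,a_1)$ and deletes $a_1$. The empty sequence is neutral, and it gives $v^+=v-\Pi_{\Delta t}(v)$. Both maps respect (1) and are nonexpansive in $v$, so the sensitivity is at most 1. It remains to select the sequences that serve as signals.

*Ideal stops.* In a mission of duration $T$, all reference speeds are at most $V=\min\{\Lambda,T\}$. Delay the references by $T$, which doubles the duration, and use (3). Let $n=\lceil2V/(\lambda\Delta t)\rceil\le\tilde N$. In step $k$, define $\theta_{-1}=(k-1)h$ and, for $i\ge0$,
$$\theta_i=\theta_{i-1}+h\max\{0,1-i/n\},$$
$$y_i=\tfrac12\big(r(\theta_{i-1})+r(\theta_i)\big),\qquad u_i=\big(r(\theta_i)-r(\theta_{i-1})\big)/\Delta t.$$
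The sequence $(y_i,u_i)$ starts at $(p_k,v_k)$, obeys the position update in (1), and is at rest for $i\ge n$.

For $i\le n$, the velocity $u_i$ equals $(1-i/n)/\lambda$ times the mean of $\dot r$ on $[\theta_{i-1},\theta_i]$. Consecutive means differ by at most $h$. Therefore
$$\|u_{i+1}-u_i\|\le(V/n+h)/\lambda\le\Delta t,$$
and the inputs of this ideal stop are admissible. It looks ahead by
$$\theta_n-kh=\tfrac12h(n-1)\le V/\lambda^2\le\min\{H,T\}. \tag{5}$$

*The dictionary.* Let $\varphi(t)=r(kh+t)-r(kh)$. Sort the ideal stops of all missions, agents and steps into classes, according to:

- the number $n$;
- the cell that contains $v_k$, in a cubic grid with cell diameter $\delta=1/(32\tilde N)$;
- the cells that contain $\varphi(l/4)$ for $l=-4,\dots,\lceil4H\rceil$, in a cubic grid with side $1/128$.

The first two values of $\varphi$ have norm at most $\Lambda\le\tilde N$. The second differences have norm at most $1/16$, so each later value has at most $C$ possible cells, given the two previous ones.

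Choose one ideal stop from each class, and take its input sequence and all tails of it as signals. There are at most $2^{C_0(H+\log(2\tilde N))}$ signals, where $C_0$ does not depend on $C_1$. For $C_1=2C_0$, this number is at most $2^b$.

*Accuracy.* Within a class, two functions $\varphi$ differ by at most $1/64$ at the nodes. Their difference has a 2-Lipschitz derivative, so they differ by at most $1/32$ on $[-1,H]$. The displacements $y_i-y_0$ thus differ by at most $1/16$.

In each step $k\ge1$, let every agent display the representative of its class. Its contingency velocities then differ from those of the representative by a constant vector of norm at most $\delta$. The projection $\Pi_\Lambda$ is inactive, since $\Lambda/2+\delta\le\Lambda$. The residual velocity is removed in one neutral step, since $\delta\le\Delta t$. The resulting position error is at most $\delta(n+1)\Delta t\le1/16$. Hence
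$$\|\tilde p_{i|k}-r(\theta_i)\|\le\tfrac18+\|y_i-r(\theta_i)\|\le\tfrac18+\tfrac{\Sigma}{2\lambda}\le\tfrac14.$$
For $k=0$, the same bound holds with the neutral signal, by (5) and the delay. Lemma 6 applies with $\sigma_{i|k}=\theta_i$ and $\varepsilon=\frac14$. Thus $\Gamma_\kappa(w)\le2\lambda+2$. ∎

## V. LOWER BOUNDS FOR GENERAL PLANS

### A. Convoy

The term $\Sigma$ is caused by the bisecting planes, and no contingency plan removes it.

**Proposition 10 (Sampling).** Every plan satisfies $\Gamma_\kappa(w)\ge\max\{\frac12,\frac14\Sigma\}$.

*Proof.* Let every $\mathbb S^{(m)}$ be the cylinder of radius 1 around the $x$-axis. Place $M\ge\Lambda^2$ agents on the axis at $x=m(2\rho+2)$. The references translate the convoy by $\Lambda^2$ in time $T=2\Lambda$, by full acceleration followed by full deceleration. The speed limit alone gives the bound $\frac12$.

Let a run complete the mission in step $K$. Denote by $x^{(m)}_k$ the first coordinate of $\tilde p^{(m)}_{K-k|k}$, which is the prediction made in step $k$ for the fixed step $K$. It equals the starting coordinate for $k=0$ and the target coordinate for $k=K$.

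Suppose that $k<K$ and $x_k^{(m)}<x_k^{(m+1)}$. The lateral offset of the two predicted positions is at most $2\le\rho$, and their distance is at least $2\rho$. The unit vector $g$ between them therefore has a lateral part of norm at most $\frac12$, and an axial part in $(0,1]$. By (2b), the new position of agent $m$ lies at least $\rho$ behind their midpoint in the direction $g$. Its lateral offset from the midpoint is at most 2. Hence
$$x^{(m)}_{k+1}\le\tfrac12\big(x^{(m)}_k+x^{(m+1)}_k\big)-\rho+1.$$
The mirrored inequality holds for agent $m+1$, so the order is preserved for all $k$.

The progress $e^{(m)}_k=x^{(m)}_k-m(2\rho+2)$ thus satisfies
$$e^{(m)}_{k+1}\le\tfrac12\big(e^{(m)}_k+e^{(m+1)}_k\big)+2.$$
By induction, $e^{(m)}_k\le2k$ whenever $m+k\le M$. Either $K\ge M$, or $\Lambda^2=e^{(1)}_K\le2K$. In both cases $K\Delta t/T\ge\Lambda\Delta t/4$. ∎

**Remark 11 (Disjoint safe sets).** The schemes of [10], [11] keep all contingency positions of an agent at least $2\rho$ away from the *current* positions of the others. For the agents (1) with $\Sigma\le1$, this property alone forces a slowdown of at least $\Lambda/8$.

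Indeed, steps in the convoy then have length at most 1, so neither an agent nor its contingency trajectory can pass the agent ahead. Let $u_m$ be the positive part of the axial velocity of agent $m$, and $x_m$ its current coordinate. Within $\lfloor u_m/\Delta t\rfloor$ steps, every admissible motion advances by at least $\frac12(u_m^2-1)$. Hence
$$\tfrac12(u_m^2-1)\le x_{m+1}-x_m-2\rho+2.$$
Up to time $\Lambda^2$, the convoy lengthens by at most $2\Lambda^3$. The mean of $u_m^2$ over $m<M$ is therefore at most $9+4\Lambda^3/(M-1)$. For large $M$, the centroid advances at a speed of at most 4, and the mission takes at least $\Lambda^2/4=T\Lambda/8$.

### B. Winding Corridor

**Theorem 12 (Information).** (a) Every straight plan satisfies $\Gamma_\kappa(w)\ge\sqrt\Lambda/72$.

(b) Every $b$-bit plan of sensitivity at most $Q$ satisfies
$$\Gamma_\kappa(w)\ge c\,\sqrt{\frac{\Lambda}{b+\log(2Q\Lambda)}}.$$

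*Proof.* One agent suffices. Let $\ell=32\Lambda$. For signs $\xi_l\in\{-1,1\}$, $l\in\mathbb Z$, define
$$Y(x)=10\,\xi_l\sin^2(\pi x/\ell)\qquad\text{on the cell }[l\ell,(l+1)\ell].$$
Then $|Y'|\le1$, and $Y'$ is Lipschitz with constant $1/(5\Lambda^2)$. On the middle half of cell $l$, called its *core*, $\xi_lY\ge5$. Let
$$\mathbb S=\big\{(x,y,z):\ -1\le x\le\tfrac12\Lambda^2+1,\ \ |y-Y(x)|\le2,\ \ |z|\le1\big\}.$$
The reference is $(x(t),Y(x(t)),0)$, where $x(0)=0$, and $\ddot x$ equals $\frac12$ and then $-\frac12$, each for a time $\Lambda$. Its speed is below $\Lambda$ and its acceleration is at most $\frac1{\sqrt2}+\frac1{20}<1$. This is a mission with clearance 1 and $T=2\Lambda$, which advances by $\frac12\Lambda^2$ in $x$.

Let the *extent* of a contingency trajectory be the diameter of its $x$-coordinates for $i\le\tilde N$. Its steps have length at most $\Lambda<\ell/2$. If the extent is at least $(L+1)\ell$, the trajectory therefore has points in $L$ consecutive cores. The signs will be chosen such that
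$$\text{every contingency trajectory inside }\mathbb S\text{ has extent less than }(L+1)\ell+2. \tag{6}$$

For (a), take $\xi_l=(-1)^l$. A point of $\mathbb S$ over core $l$ has $\operatorname{sign}y=\xi_l$. Along a line, $y$ changes sign at most once. Hence (6) holds with $L=3$.

For (b), note that $\mathbb S$ lies in a box of diameter $C\Lambda^2$ that does not depend on the signs. Since $\tilde N\Delta t\le2\Lambda$, the states with position in this box have a net of at most $(CQ\Lambda^2)^6$ points at the accuracy of Definition 1(d). List the first $\tilde N$ steps of the contingency trajectories of all net points with all signals. The list has fewer than $2^L$ entries, for an integer $L\le b+C\log(2Q\Lambda)$. Every contingency trajectory inside $\mathbb S$ is within distance 1 of an entry during these steps.

Now draw the signs independently and uniformly. A point within distance 1 of $\mathbb S$ satisfies $|y-Y(x)|\le4$. If it lies over core $l$, then $\operatorname{sign}y=\xi_l$. An entry of extent at least $(L+1)\ell$ thus stays within distance 1 of $\mathbb S$ with probability at most $2^{-L}$. By the union bound, there are signs for which no such entry does. This gives (6).

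Finally, let the agent have $x$-velocity $u>0$ in some step of a run. Its contingency trajectory lies in $\mathbb S$ by Lemma 3. Within $\lfloor u/\Delta t\rfloor\le\tilde N$ steps, it advances by at least $\frac12(u^2-1)$. By (6), $u\le9\sqrt{(L+1)\Lambda}$. Consequently
$$\frac{K\Delta t}{T}\ge\frac{\Lambda^2/2}{9\sqrt{(L+1)\Lambda}\cdot2\Lambda}=\frac1{36}\sqrt{\frac{\Lambda}{L+1}},$$
which proves both claims. ∎

**Corollary 13 (Optimal slowdown).** The following statements hold with absolute constants.

(a) The infimum of $\Gamma_\kappa(w)$ over straight plans is $\Theta(\sqrt\Lambda+\Sigma)$. The silent plan of Theorem 8(b) attains this order.

(b) Every silent plan of sensitivity at most $Q$ satisfies $\Gamma_\kappa(w)\ge c\big(\sqrt{\Lambda/\log(2Q\Lambda)}+\Sigma\big)$.

(c) For $b\ge C_1\log(2\tilde N)$, the infimum over $b$-bit plans of sensitivity at most $2^b$ is $\Theta\big(1+\sqrt{\Lambda/b}+\Sigma\big)$.

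*Proof.* Combine Theorems 8, 9 and 12 with Proposition 10. In (c), $\Lambda\le\tilde N$ gives $\log(2Q\Lambda)\le Cb$. ∎

## VI. LOWER BOUNDS FOR BRAKING LAWS

The corridor does not separate the original plan from the proportional one. This requires agents that are forced to move at different speeds. Four agents in one convex room are enough.

The arguments in this section use units in which $\bar a=1$ and $2\rho=\sqrt{34}$, so that $\Delta t\le\sqrt w$. The bounds involve the number
$$\mu=\min\{1,\ \sqrt{\bar a\rho}/\bar v\},$$
which depends on the robot but not on $w$ or $\Delta t$.

### A. Four Agents in a Bucket

In cylindrical coordinates with radius $R$ and height $z$, consider the convex frustum
$$\mathbb F=\{0\le z\le3,\ \ R\le3+z/3\}.$$
For $m=1,\dots,4$, let $o^{(m)}$ be the point with polar angle $m\pi/2$, and with $(R,z)=(3,0)$ for odd $m$ and $(R,z)=(4,3)$ for even $m$. Cyclically adjacent points have the distance $\sqrt{34}=2\rho$. Opposite points have the larger distances 6 and 8.

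In the *bucket mission*, all agents share the closed $3w$-neighborhood $\mathbb S$ of $\mathbb F$ as their constraint set. The references start at $(1+w/\rho)\,o^{(m)}$ and perform a rigid half turn about the axis. They stay within $2w$ of $\mathbb F$, so the clearance is $w$. The duration can be taken as $T=C\max\{1,1/\bar v\}$.

Agent 2 has to cover a distance of at least 8. If its speed is at most $u$ in all runs, then
$$\Gamma_\kappa(w)\ge c\,\mu\,\bar v/u. \tag{7}$$

The next proof is a first-order rigidity argument, of the kind used for jammed packings [13].

**Lemma 14 (Rigidity).** There is an absolute constant $w_*\in(0,1]$ such that the following holds for $w\le w_*$. In every run of the bucket mission, each predicted configuration $(\tilde p^{(m)}_{i|k})_{m}$ is within $Cw$ of a copy of $(o^{(m)})_m$ rotated about the axis.

*Proof.* Let $\mathcal O$ be the set of rotated copies. Consider a collision-free configuration in $\mathbb S$ within a small absolute distance $\delta_0$ of $\mathcal O$. Write the angle from agent $m$ to agent $m+1$ (cyclically) as $\pi/2+\phi_m$, so that $\sum_m\phi_m=0$. Let $e_m$ be the distance of $(R_m,z_m)$ from its nominal value. The absence of collisions means that
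$$F_m+2R_mR_{m+1}\sin\phi_m\ge34,\qquad F_m=R_m^2+R_{m+1}^2+(z_m-z_{m+1})^2.$$

In the $(R,z)$-plane, $\mathbb F$ is a trapezoid. At the nominal point, the gradient of $F_m$ with respect to the odd agent is $(6,-6)$, and the edges leave $(3,0)$ in the directions $(-1,0)$ and $(1,3)$. The gradient with respect to the even agent is $(8,6)$, and the edges leave $(4,3)$ in the directions $(-1,0)$ and $(-1,-3)$. All four directional derivatives are negative. Each $(R_m,z_m)$ is within $3w$ of the trapezoid. For small $\delta_0$ and $w$, it follows that
$$F_m\le34+Cw-c\,(e_m+e_{m+1}),\qquad\text{and hence}\qquad\phi_m\ge c\,(e_m+e_{m+1})-Cw.$$
Summation over $m$ gives $e_m\le Cw$. The $\phi_m$ are at least $-Cw$ and sum to zero, so $|\phi_m|\le Cw$. The configuration is therefore within $Cw$ of $\mathcal O$. Choose $w_*$ so small that this distance is below $\delta_0/2$. Then no continuous collision-free motion in $\mathbb S$ from the starting configuration can leave the $Cw$-neighborhood of $\mathcal O$.

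It remains to reach each predicted configuration by such a motion. Fix $i$ and $k$, and consider the configurations $(\tilde p^{(m)}_{i+k-l|l})_m$ for $l=0,\dots,k$. The first is the starting configuration. Those with indices $l$ and $l+1$ both lie in the convex set that (2) defines in step $l$ for the prediction step $i+k-l$. All configurations in this set are collision-free and inside $\mathbb S$. Straight segments thus provide the motion. ∎

For a braking law $f$, let $f^i$ be its $i$-th iterate. Let $D_i(u)$ be the distance covered in $i$ steps from the speed $u$, and let $D(u)=\lim_iD_i(u)$.

**Lemma 15 (Synchrony).** Let $w\le w_*$. Let $\alpha$ and $\beta$ be the speeds of agents 1 and 2 in some step of a run of the bucket mission under a braking law. Then, for all $i\ge0$,
$$|D_i(\alpha)-\tfrac34D_i(\beta)|\le Cw,\qquad|f^i(\alpha)-\tfrac34f^i(\beta)|\le C\sqrt w. \tag{8}$$
If moreover $\Sigma\le1$, then $D(\beta)\le C\sqrt w$.

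*Proof.* A rotation displaces $o^{(1)}$ and $o^{(2)}$ by distances in the ratio $3:4$. The first bound thus follows from Lemma 14, applied to the prediction steps $0$ and $i$.

The second bound is an instance of Landau's inequality [14]. Let $e(t)$ interpolate the values $f^i(\alpha)-\frac34f^i(\beta)$ linearly between the times $i\Delta t$. This function is 1-Lipschitz. By the first bound, its integral between any two sampling instants is at most $Cw$ in magnitude. Choose a multiple $\theta$ of $\Delta t$ in $[\sqrt w,2\sqrt w]$. Then $|e(i\Delta t)|\,\theta-\frac12\theta^2\le Cw$, which is the claim.

For the last statement, let $\Phi(t)$ be the squared distance from the center of the upper rim of $\mathbb F$, at arc length $t$ along the contingency line of agent 2. It equals $t^2$ plus an affine function. By Lemma 14, $|\Phi-16|\le Cw$ at all contingency positions. Comparing the positions at $0\le t\le D_i(\beta)$ gives $t\,(D_i(\beta)-t)\le Cw$. Steps have length at most $w$, so $t$ can be chosen within $w$ of $\frac12D_i(\beta)$. Hence $D_i(\beta)^2\le Cw$ for all $i$. ∎

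### B. The Original Plan

**Theorem 16 (Constant deceleration).** The original plan satisfies
$$c\,\mu\,\Lambda\le\Gamma_{\kappa_1}(w)\le3\Lambda+2.$$

*Proof.* The upper bound is Theorem 8(a). If $w>w_*$, then $\mu\Lambda\le\sqrt{\rho/w}\le C$, and Proposition 10 gives the lower bound.

Let $w\le w_*$, and use (8). For $i=0$ it gives $\alpha\le\frac34\beta+C\sqrt w$. For $i=\lceil\alpha/\Delta t\rceil$, agent 1 has stopped, so $f^i(\beta)\le C\sqrt w$. The acceleration limit implies $f^i(\beta)\ge\beta-\alpha-\Delta t$. Together, these inequalities yield $\beta\le C\sqrt w$. The claim follows from (7). ∎

### C. Necessity of Matching the Clearance

The plan of Theorem 8(b) depends on $w$. The following result shows that a cleverer braking law cannot avoid this. Write $\Lambda(w)$ to display the dependence on the clearance.

**Theorem 17 (No universal braking law).** (a) Let the clearances $w_j=4^{-j}w_0$, $j=0,\dots,J$, satisfy Assumption 5, and let $\bar v\Delta t\le w_J$. For every braking law, either
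$$\Gamma_\kappa(w_j)\ge c\,\mu\,\Lambda(w_j)\quad\text{for some }j,\qquad\text{or}\qquad\Gamma_\kappa(w_J)\ge c\,\mu\sqrt{w_0/\rho}\;\Lambda(w_J).$$

(b) Fix $\rho,\bar v,\bar a$ and a function $\psi$ with $\psi(\Lambda)/\Lambda\to0$ as $\Lambda\to\infty$. For all sufficiently small $\Delta t$, every braking law has a clearance $w$ with $\Sigma\le1$ at which $\Gamma_\kappa(w)>\psi(\Lambda(w))$.

*Proof.* (a) If $w_0>w_*$, the first alternative holds as in the previous proof. Let $w_0\le w_*$, and let $G$ be a large absolute constant. If, for some $j$, agent 2 never exceeds the speed $G\sqrt{w_j}$ in the bucket mission with clearance $w_j$, then (7) gives the first alternative.

Otherwise, choose for each $j$ any pair of speeds $(\alpha_j,\beta_j)$ that occurs in a run of that mission and has $\beta_j>G\sqrt{w_j}$. By (8), $0<\alpha_j<\beta_j$. The idea is that each pair determines a time constant of the law, and that these time constants must nearly agree.

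Let $U_i=f^i(\max_j\beta_j)$ and $E_i=D(U_i)$. By Lemma 15, $E_0$ is finite, so $U_i$ decreases to zero. For $0<u\le U_0$, let $\iota(u)$ be the last index with $U_{\iota(u)}\ge u$. Since $f$ is monotone,
$$U_{\iota(u)+l+1}\le f^l(u)\le U_{\iota(u)+l}\qquad\text{for all }l\ge0.$$
The function $D$ is monotone as well. Hence $f^l(u)$ differs from $U_{\iota(u)+l}$ by at most $\Delta t\le\sqrt{w_J}$. Likewise, $D(f^l(u))=D(u)-D_l(u)$ differs from $E_{\iota(u)+l}$ by at most $\bar v\Delta t\le w_J$.

Put $i_j=\iota(\beta_j)$ and $\tau_j=\iota(\alpha_j)-i_j\ge0$. Then (8) gives, for all $i\ge i_j$,
$$|E_{i+\tau_j}-\tfrac34E_i|\le C_2w_j,\qquad|U_{i+\tau_j}-\tfrac34U_i|\le C_2\sqrt{w_j}, \tag{9}$$
where $C_2$ does not depend on $G$. Take $G\ge20C_2+4$.

*The first lag is long.* By the acceleration limit and (9),
$$\tau_0\Delta t\ge U_{i_0}-U_{i_0+\tau_0}\ge(G/4-C_2)\sqrt{w_0}.$$

*Consecutive lags are close.* Let $i=\max\{i_j,i_{j+1}\}$, so that $U_i\ge\frac12G\sqrt{w_j}$. By (9), the speeds $U_{i+\tau_j}$ and $U_{i+\tau_{j+1}}$ are at least $\sqrt{w_j}$, and so are all speeds between them. Also by (9), the distance covered between these two indices is
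$$|E_{i+\tau_j}-E_{i+\tau_{j+1}}|\le2C_2w_j.$$
Therefore $|\tau_j-\tau_{j+1}|\Delta t\le2C_2\sqrt{w_j}$. Summing the geometric series yields
$$\tau_J\Delta t\ge(G/4-5C_2)\sqrt{w_0}\ge\sqrt{w_0}.$$

*A long lag limits the speed.* By (9), $U_{i_J+\tau_J}\ge\frac12\beta_J$. With Lemma 15, it follows that
$$\tfrac12\beta_J\sqrt{w_0}\le E_{i_J}\le D(\beta_J)+w_J\le C\sqrt{w_J}.$$
Here $\beta_J$ was an arbitrary attainable speed above $G\sqrt{w_J}$. So agent 2 never exceeds $C\sqrt{w_J/w_0}$ at clearance $w_J$, and (7) gives the second alternative.

(b) Let $c$ be the constant in (a). Choose $w_0\le\min\{\rho/2,\bar v^2/\bar a\}$ such that $\psi(\Lambda)<c\mu\Lambda$ for all $\Lambda\ge\Lambda(w_0)$. Then choose $J$ such that $\psi(\Lambda(w_J))<c\mu\sqrt{w_0/\rho}\,\Lambda(w_J)$. Part (a) applies for all small $\Delta t$, and either alternative proves the claim. ∎

## VII. NUMERICAL EXAMPLES

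The following values are evaluations of Theorem 8, not simulations.

### A. Coarse Sampling

The examples of [1] use $\rho=1$ m, $\bar v=3$ m/s, $\bar a=3$ m/s² and $\Delta t=0.2$ s. At the smallest clearance covered here, $w=0.12$ m, one has $\Lambda=\Sigma=5$. The sampling term dominates, and Theorem 8 promises no gain from changing the plan.

### B. Fast Agents

Let $\rho=0.5$ m, $\bar v=20$ m/s, $\bar a=4$ m/s², $\Delta t=0.02$ s and $w=0.25$ m. Then $\Lambda=20$ and $\Sigma=1.6$. The guaranteed slowdown is 62 for the original plan and below 11 for $\kappa_{28}$. The two braking laws differ only at speeds below 2.24 m/s.

### C. Discussion

These numbers are upper bounds. The constants of the lower bounds have not been optimized, and the separation between the two plans is proved only asymptotically, for $w\to0$ with sufficiently fast sampling.

The runs in Section IV track slowed-down references. These may be loaded before the operation, as in a drone show. The theorems show that the safety constraints do not obstruct such runs. They do not show that agents with uncoordinated objectives will find them. Safety itself, by Lemma 3, depends neither on the references nor on the choice of $n$.

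## VIII. CONCLUSION

All contingency plans give CMC the same safety guarantee, but they differ in the time they cost. For a fixed robot and fast sampling, constant deceleration leads to a worst-case slowdown of order $w^{-1/2}$. Proportional braking, matched to the clearance, achieves $w^{-1/4}$ for any number of agents, which is optimal among straight plans. In the range of Corollary 13(c), a signal of $b$ bits gains a further factor of order $\sqrt b$, until the slowdown is constant or limited by the sampling.

Several questions remain open. The lower bound for the original plan contains the factor $\mu$, so its exact order is not settled when the braking distance grows relative to the robot size. A gap of order $\sqrt{\log\Lambda}$ remains for curved silent plans of polynomial sensitivity. Plans that use the step counter, or the observed past of other agents, are not covered by the lower bounds.

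## REFERENCES

[1] G. Schildbach, "Contingency Model-based Control (CMC) for communicationless cooperative collision avoidance in robot swarms," arXiv:2512.20391, 2025.

[2] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM Journal on Computing*, vol. 48, 2019.

[3] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *Journal of Dynamic Systems, Measurement, and Control*, vol. 106, 1984.

[4] V. Krátký et al., "CAT-ORA: Collision-aware time-optimal formation reshaping for efficient robot coordination in 3D environments," arXiv:2412.00603, 2024.

[5] C. E. Luis and A. P. Schoellig, "Trajectory generation for multiagent point-to-point transitions via distributed model predictive control," *IEEE Robotics and Automation Letters*, vol. 4, 2019.

[6] J. Park et al., "Online distributed trajectory planning for quadrotor swarm with feasibility guarantee using linear safe corridor," *IEEE Robotics and Automation Letters*, vol. 7, 2022.

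[7] D. Beckert, A. Pereira, and M. Althoff, "Online verification of multiple safety criteria for a robot trajectory," in *IEEE Conference on Decision and Control*, 2017.

[8] D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, "Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells," *IEEE Robotics and Automation Letters*, vol. 2, 2017.

[9] J. van den Berg, J. Snape, S. J. Guy, and D. Manocha, "Reciprocal collision avoidance with acceleration-velocity obstacles," in *IEEE International Conference on Robotics and Automation*, 2011.

[10] M. Studt and G. Schildbach, "Decentralized contingency MPC based on safe sets for nonlinear multi-agent collision avoidance," arXiv:2605.10738, 2026.

[11] M. Studt and G. Schildbach, "Provably safe decentralized contingency MPC under state-only information and limited sensing for nonlinear multi-agent systems," arXiv:2608.30874, 2026.

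[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, 1959.

[13] R. Connelly, "Rigidity of packings," *European Journal of Combinatorics*, vol. 29, 2008.

[14] E. Landau, "Einige Ungleichungen für zweimal differentiierbare Funktionen," *Proceedings of the London Mathematical Society*, ser. 2, vol. 13, 1914.
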